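# How Well Can an $H$-Function Hide Sociability? Exact Minimax Constants for Dense Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonlinear sociability model of Leinwand and Pipiras, edge weights depend on latent node sociabilities through an $H$-function, a monotone map that sends two independent uniform variables to a uniform variable. We ask how well the sociabilities can be recovered when nothing else is known about this map. The uniformity requirement turns out to force a sharp cubic separation between nodes. Within a community of $n$ nodes with noise level $\sigma$, the minimax value of the largest error is asymptotic to $(2\sigma^2\log n/(5\pi n))^{1/5}$. A polynomial time procedure based on the ranks of the weights comes arbitrarily close to this constant. The degree ranking proposed with the model has worst-case largest error asymptotic to $(10\sigma^2\log n/(3\pi n))^{1/6}$, although it attains the minimax rate $n^{-1/4}$ in mean absolute error. No smoothness or separation is assumed.

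**Keywords:** Dense Networks; Weighted Networks; Degree Correction; Latent Positions; Minimax Estimation

## 1 Introduction

Consider a community of $n$ nodes in which every pair $u\ne v$ carries a continuous weight $W_{uv}$. Leinwand and Pipiras (2021) give each node an independent $\mathrm U(0,1)$ "sociability" $\Psi_u$ and postulate that

$$\Phi^{-1}(G(W_{uv}))=\frac{\Phi^{-1}(H(\Psi_u,\Psi_v))+\sigma\epsilon_{uv}}{\sqrt{1+\sigma^2}}. \tag{1}$$

Here $\Phi$ is the standard normal CDF, $G$ is the CDF of the weights, and the $\epsilon_{uv}$ are i.i.d. $\mathcal N(0,1)$. The function $H$ need only be monotone, with $H(\Psi_u,\Psi_v)$ uniform. Their fitted networks and bootstrap replicates are built on estimates of $\Psi_u$ obtained by ranking degrees. How accurate can these, or any other estimates, be for an arbitrary $H$?

In the simplest case, the right side of (1) is linear in $\Phi^{-1}(\Psi_u)$ and $\Phi^{-1}(\Psi_v)$, and every edge at $u$ carries information about $\Psi_u$. Monotonicity alone guarantees nothing of the kind, since a constant function is monotone.

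The uniformity of $H(\Psi_u,\Psi_v)$ was introduced to keep (1) in the "normal" space. It also limits how flat $H$ can be: a square of side $\delta$ has area $\delta^2$, so $H$ varies by at least $\delta^2$ across it. Two nodes whose sociabilities are $\delta$ apart may look identical to most of the network, but they must look different to the $n\delta$ nodes *between* them. Summing over the edges to those nodes sets a signal of order $n\delta^3$ against noise of order $\sqrt{n\delta}$, which suggests an exponent of $1/5$. Summing over all edges raises the noise to $\sqrt n$, which suggests $1/6$. Our contributions are:

- A sharp separation inequality for all symmetric $H$-functions;
- The exact minimax constant for the largest error, with a polynomial time estimator that knows none of $H$, $G$ and $\sigma$;
- The exact worst-case constant for degree ranking;
- The minimax rate in mean absolute error, and a tradeoff between the two sides of a between community subnetwork.

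Several lines of work are related. Leinwand and Pipiras (2021) prove a Frobenius norm bound for the linear case, and $H$-functions are used further in Leinwand and Pipiras (2024) and Leinwand and Lyzinski (2024). We know of no earlier guarantee for sociability estimates under a general $H$-function. For graphons, a strictly increasing degree function is a standard assumption (Bickel and Chen, 2009), and Chan and Airoldi (2014) analyze degree sorting when that function is bi-Lipschitz. In seriation, Giraud et al. (2023) and Issartel et al. (2024) obtain the optimal rate $\sqrt{\log n/n}$ for the largest error under bi-Lipschitz conditions, while Janssen and Smith (2022) and Janssen et al. (2026) obtain faster ordering rates under boundary conditions. These results assume a separation, which here has to be derived. The literature on permuted monotone matrices (Mao et al., 2020; Liu and Moitra, 2020; Graf et al., 2024) assumes none, but it measures error in the matrix entries and so does not locate the nodes.

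We borrow partial row sums from that last literature, and the refinement of an ordering on fresh edges from Janssen and Smith (2022). Following a pilot estimate by nodewise tests, and proving impossibility by changing one label, are familiar from block models (Gao et al., 2018; Abbe et al., 2016). Our separation inequality is a continuous relative of results on optimal numberings of arrays (Mitchison and Durbin, 1986) and on the edge-bandwidth of complete graphs (Jiang et al., 1999). Exact minimax constants in the uniform norm go back to Korostelev (1993).

Section 2 sets up the model, and Section 3 proves the inequalities for $H$-functions. Section 4 describes the estimators, Section 5 states their accuracy, and Section 6 concludes. The appendix proves the theorems.

## 2 Model formulation

**Definition 2.1.** Let $\mathcal H$ be the set of functions $H:(0,1)^2\to(0,1)$ that are nondecreasing in each argument and for which $\{H\le t\}$ has area $t$ for all $t\in(0,1)$. Let $\mathcal H_{\rm sym}$ consist of its symmetric members.

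These are the $H$-functions with positive association. The other associations arise by replacing $\Psi$ with $1-\Psi$.

Fix $\sigma>0$ and a continuous $G$. Put $s=\sqrt{1+\sigma^2}$ and $h=\Phi^{-1}\circ H$, and write (1) as
$$Z_{uv}=\frac{h(\Psi_u,\Psi_v)+\sigma\epsilon_{uv}}{s},\qquad U_{uv}=\Phi(Z_{uv}),\qquad W_{uv}=G^{-1}(U_{uv}).$$
Unless stated otherwise, we work *within* a community: there are $n$ nodes, $H\in\mathcal H_{\rm sym}$, and $N=\binom n2$ edges. *Between* communities, there are two sets of $n$ nodes with independent sociabilities $\Psi$ and $\Psi'$, a function $H\in\mathcal H$, and $N=n^2$ edges. An estimate $\check\Psi$ is judged by
$$L_\infty(\check\Psi)=\max_u|\check\Psi_u-\Psi_u|,\qquad L_1(\check\Psi)=\frac1n\sum_u|\check\Psi_u-\Psi_u|.$$

Constants $c,C>0$ may depend on $\sigma$ and on a fixed tolerance $\eta\in(0,1/2)$. They and all $o(\cdot)$ terms are uniform in $H$ and $G$. We write $\bar t=\min(t,1-t)$, and $\phi$ for the normal density. Standard normal tail bounds give
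$$\max\{\sqrt{2\pi},\,c\,\bar t^{\,-3/4}\}\le(\Phi^{-1})'(t)\le C/\bar t. \tag{2}$$

**Example 2.2** (An $H$-function with a core). Let $K\in\mathcal H$. Let $I^*$ be the open interval of length $\delta<1$ centered at $1/2$, and let $x\mapsto\tilde x$ be the increasing affine map of $I^*$ onto $(0,1)$. Put $z=\min(x,y)-\frac12$ if $x+y\le1$, and $z=\max(x,y)-\frac12$ otherwise. Define
$$K^{[\delta]}(x,y)=\begin{cases}\frac12+\delta^2\big(K(\tilde x,\tilde y)-\frac12\big),&x,y\in I^*,\\[2pt] \frac12+2z|z|,&\text{otherwise.}\end{cases}$$
Since $|z|=\max(|x-\frac12|,|y-\frac12|)$, the second formula by itself defines an $H$-function, whose value is within $\delta^2/2$ of $1/2$ exactly on $I^*\times I^*$. The first formula rearranges those values monotonically. Hence $K^{[\delta]}\in\mathcal H$, and it is symmetric if $K$ is. For $y\notin I^*$, the value $K^{[\delta]}(x,y)$ is the same for all $x\in I^*$.

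**Example 2.3** (The extremal core). Let $\alpha(t)$ be the area of $\{x+y\le1\}\cap[0,t]^2$, so that $\alpha(t)=t^2$ for $t\le\frac12$ and $\alpha(1-t)=\frac12-\alpha(t)$. Define
$$H_*(x,y)=\begin{cases}\alpha(\max(x,y)),&x+y\le1,\\ \frac12+\alpha(\min(x,y)),&x+y>1.\end{cases}$$
This monotone function spreads the two triangles uniformly over the two halves of $(0,1)$, so $H_*\in\mathcal H_{\rm sym}$. For any $\omega\in(0,\frac12)$,
$$H_*(x',y)-H_*(x,y)=\tfrac12\qquad\text{if }x\le\omega<y<1-\omega\le x'. \tag{3}$$

## 3 Separation for $H$-functions

An $H$-function maps a rectangle $\mathcal R=[x,x']\times[y,y']$ into the interval between its two extreme corner values. The preimage of that interval has area equal to its length. Therefore
$$H(x',y')-H(x,y)\ge|\mathcal R|,\qquad\text{and}\ \ge|\mathcal R\cup\mathcal R^\top|\ \text{ if }H\in\mathcal H_{\rm sym}, \tag{4}$$
where $\mathcal R^\top$ is the mirror image of $\mathcal R$ in the diagonal. For symmetric $H$ and $x\le y\le x'$, the rectangle $[x,y]\times[y,x']$ gives
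$$H(x',y)-H(x,y)\ge2(y-x)(x'-y). \tag{5}$$

Exact constants require a sharp averaged version of (5). We truncate the differences, so that the bound survives the loss of a few nodes. For $I=[x,x+\delta]\subset(0,1)$, set
$$\Delta_I(y)=\min\{H(x+\delta,y)-H(x,y),\ 2\delta^2\}.$$

**Proposition 3.1.** *Let $H\in\mathcal H_{\rm sym}$, and let $I,J\subset(0,1)$ be closed intervals of length $\delta$.*

*(a) $\int_I\Delta_I\ge\frac12\delta^3$.*

*(b) If $I$ and $J$ have disjoint interiors, then $\int_J\Delta_I+\int_I\Delta_J\ge\frac43\delta^3$.*

*Proof.* Write $I=[x,x+\delta]$ and $J=[y,y+\delta]$, with $J=I$ in case (a). Let $F(t)$ be the area of $\{H\le t\}$ inside $(I\times J)\cup(J\times I)$, and put $f=F\circ H$. The function $F$ is nondecreasing and 1-Lipschitz, with values in $[0,2\delta^2]$. So $\Delta_I$ and $\Delta_J$ dominate the corresponding increments of $f$. Level sets of $H$ are null, so $f$ satisfies the symmetric form of (4) for rectangles inside $I\times J$. For $0\le t\le\delta$, regrouping four terms gives
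$$\begin{aligned}\Delta_I(y+\delta-t)+\Delta_J(x+t)\ge{}&\big[f(x+t,y+\delta)-f(x,y+\delta-t)\big]\\&+\big[f(x+\delta,y+\delta-t)-f(x+t,y)\big].\end{aligned}$$
The brackets are increments across squares of sides $t$ and $\delta-t$.

In case (b), neither square overlaps its mirror image. The right side is then at least $2t^2+2(\delta-t)^2$, which integrates to $\frac43\delta^3$.

In case (a), the larger square overlaps its mirror image in area $(2t-\delta)^2$. The right side is at least $2t^2+2(\delta-t)^2-(2t-\delta)^2=\delta^2$, and the left side integrates to $2\int_I\Delta_I$. ∎

Let $r_1(x)=\int_0^1H(x,y)\,dy$ and $r_2(y)=\int_0^1H(x,y)\,dx$. By part (a), every symmetric $H$-function satisfies
$$r_1(x')-r_1(x)\ge\tfrac12(x'-x)^3,\qquad x<x'.$$
The constant is sharp: take $H=H_*^{[\delta]}$, let $[x,x']$ increase to $I^*$, and use (3). Part (b) says that near equality can occur in only one place.

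**Definition 3.2** (Critical intervals). In a given family of intervals of length $\delta$, call $I$ *critical* if $\int_J\Delta_I<\frac23\delta^3$ for every $J$ in the family. Put $\kappa(I)=\frac12$ if $I$ is critical, and $\kappa(I)=\frac23$ otherwise.

By Proposition 3.1, each $I$ has some $J$ with $\int_J\Delta_I\ge\kappa(I)\delta^3$, and any two critical intervals have overlapping interiors.

The next inequality needs no symmetry.

**Proposition 3.3.** *Let $H\in\mathcal H$, and let $(X,X')$ and $(Y,Y')$ be any pairs with $\mathrm U(0,1)$ marginals. Then*
$$\mathbb E|X-X'|\;\mathbb E|Y-Y'|\le16\big(\mathbb E|r_1(X)-r_1(X')|+\mathbb E|r_2(Y)-r_2(Y')|\big).$$

*Proof.* Put
$$g_1(x)=x-\mathbb P(\max(X,X')\le x)=\mathbb P(X\le x<X')=\mathbb P(X'\le x<X).$$
This function is 1-Lipschitz and vanishes at 0 and 1. Also $\mathbb E|X-X'|=2\int g_1\,dx$ and $\mathbb E|r_1(X)-r_1(X')|=2\int g_1\,dr_1$. Define $g_2$ in the same way from $(Y,Y')$.

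The maps $e_j(x)=x+g_j(x)/2$ are increasing bijections of $(0,1)$ with slope at least $1/2$. If $z=e_j(x)$, the Lipschitz property gives $z-x=g_j(x)/2\le g_j(z)$. Hence
$$\int_0^1\big(r_j(e_j(x))-r_j(x)\big)dx=\int\big(z-e_j^{-1}(z)\big)\,dr_j(z)\le\int g_j\,dr_j.$$
By (4),
$$\tfrac14g_1(x)g_2(y)\le\big[H(e_1(x),y)-H(x,y)\big]+\big[H(e_1(x),e_2(y))-H(e_1(x),y)\big].$$
Integrate over the square, substituting $z=e_1(x)$ in the second bracket, which is nonnegative. This gives $\frac14\int g_1\int g_2\le\int g_1\,dr_1+2\int g_2\,dr_2$, and the claim follows. ∎

## 4 Estimation with known communities

### 4.1 Degree ranking

Let $\widehat G(W_{uv})$ be the rank of $W_{uv}$ among the $N$ weights, divided by $N+1$. Leinwand and Pipiras (2021, Section 4.3) set
$$D(u)=\sum_v\Phi^{-1}(\widehat G(W_{uv})),\qquad\widehat\Psi_u=\frac{\#\{u':D(u')\le D(u)\}}{n+1}.$$
The rest of this section constructs a second estimator $\widetilde\Psi$, which sums only over suitably chosen neighbors.

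### 4.2 Locating a cut

Put $\lambda=\lceil\log\log n\rceil+2$, $Q=\lceil\lambda(n/\log n)^{1/5}\rceil$ and $x_i=i/Q$. Split the nodes into $\lambda$ folds of nearly equal size, and treat each fold $T$ in turn as the target. Choose another fold $R$ as a reference set, and let $B$ be the union of the remaining folds. Let $\widetilde G$ be the empirical CDF of the weights on $\lfloor|T|/2\rfloor$ fixed disjoint edges inside $T$, and put $\widetilde U_{uv}=\widetilde G(W_{uv})$.

For $A\in\{R,B\}$ and each grid point $x\in(0,1)$, Algorithm 1 estimates $\{u\in A:\Psi_u\le x\}$ from the edges inside $A$.

> **Algorithm 1** (input $A$ and $x$; output $A(x)$).
>
> 1. Split $A$ into $2\lambda$ lists of nearly equal length. The $k$th node in a list of length $m$ has *place* $k/m$. Fix a round-robin schedule, in which each list meets a new opposing list in each of $2\lambda-1$ rounds.
> 2. Put $w_*=(\log^2n/n)^{1/5}$, $w_0=1$ and $w_{t+1}=\sqrt{w_tw_*}$.
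> 3. In round $t=0,1,\dots$, call a node *active* if its place is in $(x-2w_t,x+2w_t]$. In each list, sort the active nodes $u$ in increasing order of $\sum_v\widetilde U_{uv}$, where $v$ runs over the active nodes of the opposing list. Inactive nodes keep their places.
> 4. Stop after the first round with $w_t<4w_*$. Return all nodes with place at most $x$.

Since $\log(w_t/w_*)\le2^{-t}\log n$, the schedule has enough rounds.

### 4.3 Estimating $\sigma$

Using $\widetilde G$ from the first fold, order all nodes as $u_1,\dots,u_n$ by $\sum_v\widetilde U_{uv}$. Let $\tilde\sigma>0$ solve
$$\frac14+\frac1{2\pi}\arcsin\frac1{2+2\tilde\sigma^2}=\frac1{(n-1)(n-2)}\sum_{k=1}^{n-1}\ \sum_{v\ne u_k,u_{k+1}}\widetilde U_{u_kv}\widetilde U_{u_{k+1}v}. \tag{6}$$

### 4.4 Voting with windowed degrees

Set
$$\ell=\Big\lceil2(1+\eta)\,Q\Big(\frac{2\tilde\sigma^2\log n}{5\pi n}\Big)^{1/5}\Big\rceil,\qquad\delta=\ell/Q.$$
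The *windows* are $I_i=[x_i,x_{i+\ell}]$ for $2\le i\le Q-\ell-2$. Define a Lipschitz version $\theta$ of the normal score by $\theta(\frac12)=0$ and $\theta'=\min\{(\Phi^{-1})',\lambda\}$. For $u\in T\cup R$ and each window $I_j$, put
$$S_j=B(x_{j+\ell})\setminus B(x_j),\qquad D_j(u)=\sum_{v\in S_j}\theta(\widetilde U_{uv}).$$

Each window $I_i$ is calibrated on the reference nodes just below and just above it. Let $t^-_{ij}$ be a median of $D_j$ over $R(x_i)\setminus R(x_{i-1})$, and let $t^+_{ij}$ be a median over $R(x_{i+\ell+1})\setminus R(x_{i+\ell})$. Choose $j=j(i)$ to maximize $t^+_{ij}-t^-_{ij}$. For $u\in T$, window $i$ votes $V_i(u)=1$ if $D_j(u)>(t^-_{ij}+t^+_{ij})/2$, and $V_i(u)=-1$ otherwise. Finally,
$$\widetilde\Psi_u=x_{k(u)}+\frac\delta2,\qquad k(u)\in\underset{1\le k\le Q-\ell-2}{\arg\max}\ \sum_{i=2}^kV_i(u).$$
If any step is undefined, return $1/2$. The estimator depends only on the ranks of the weights, and it takes $O(\lambda Qn^2)=n^{11/5+o(1)}$ operations.

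## 5 Accuracy of the estimation procedures

Put
$$a_n=\Big(\frac{2\sigma^2\log n}{5\pi n}\Big)^{1/5},\qquad b_n=\Big(\frac{10\sigma^2\log n}{3\pi n}\Big)^{1/6}.$$

**Theorem 5.1.** *As $n\to\infty$,*
$$\inf_{\check\Psi}\ \sup_{H\in\mathcal H_{\rm sym},\,G}\mathbb E\,L_\infty(\check\Psi)=(1+o(1))\,a_n.$$
*More precisely, for each $\eta\in(0,1/2)$:*

*(a) $\mathbb E\,L_\infty(\widetilde\Psi)\le(1+\eta+o(1))a_n$, uniformly in $H\in\mathcal H_{\rm sym}$ and $G$.*

*(b) There are $H_n\in\mathcal H_{\rm sym}$ under which every estimator, even one given $H_n$, $G$ and $\sigma$, has $L_\infty\ge(1-2\eta)a_n$ with probability tending to one.*

To first order, then, ignorance of $H$, $G$ and $\sigma$ costs nothing in the worst case. Leinwand and Pipiras ask whether sociabilities should be estimated locally or by pooling subnetworks. Pooling cannot improve this worst case: the between community $H$-functions may be projections that ignore the community in question, and then (b) still applies.

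**Theorem 5.2.** *For each $\eta\in(0,1/2)$, degree ranking satisfies*
$$\sup_{H\in\mathcal H_{\rm sym}}\mathbb P\big(L_\infty(\widehat\Psi)>(1+\eta)b_n\big)\to0,\qquad\sup_{H\in\mathcal H_{\rm sym}}\mathbb P\big(L_\infty(\widehat\Psi)>(1-\eta)b_n\big)\to1.$$

Degree ranking is thus consistent simultaneously for all nodes and uniformly over $H$, but it misses the optimal rate by a factor of order $(n/\log n)^{1/30}$. In mean absolute error it loses only a constant.

**Theorem 5.3.** *(a) Within a community, $\mathbb E[L_1(\widehat\Psi)^2]\le Cn^{-1/2}$ for all $H\in\mathcal H_{\rm sym}$. Between communities, $\mathbb E[L_1(\widehat\Psi)L_1(\widehat\Psi')]\le Cn^{-1/2}$ for all $H\in\mathcal H$.*

*(b) For positive integers $k,l$ with $kl\ge\sqrt n$, there is $H\in\mathcal H$ under which all estimators have $\mathbb E L_1(\check\Psi)\ge c/k$ and $\mathbb E L_1(\check\Psi')\ge c/l$. If $k=l$, this $H$ is symmetric and the first bound also holds within a community.*

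Taking $k=l=\lceil n^{1/4}\rceil$ shows that the minimax mean absolute error within a community has order $n^{-1/4}$. Between communities, an $H$-function can hide one side completely, but it must then reveal the other at rate $n^{-1/2}$.

## 6 Conclusions

The two defining properties of an $H$-function suffice to recover every sociability within a known community, and they determine the best worst-case accuracy, including its constant. Our results are asymptotic with $\sigma$ fixed, and the least favorable $H$ changes with $n$. The sample splitting in Section 4 was designed for the proofs, and we make no claim about its performance on small networks. Natural next questions concern the losses between $L_1$ and $L_\infty$, the largest error between communities, and higher dimensional $H$-functions.

## Appendix A: Proofs

Sections A.1–A.3 prove the three theorems, and Section A.4 collects the auxiliary lemmas. Put $\beta=n^{-0.45}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$, uniformly in $H$. Polynomially many such events may be intersected.

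Besides the inequalities of Hoeffding, Bernstein and Doob, we use two standard results.

- **DKW** (Massart, 1990). The empirical CDF of $m$ i.i.d. observations is uniformly within $t$ of the true CDF, except with probability at most $2e^{-2mt^2}$.
- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). An $L$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

By DKW, w.o.p. $\|\widetilde G-G\|_\infty\le\beta$. Likewise, w.o.p. the empirical CDF of the sociabilities is within $\beta$ of uniform in each list, in $R$, in $B$ and in the whole community. We work on these events in Sections A.1 and A.2 and in Lemmas A.2 and A.3.

### A.1 Proof of Theorem 5.1

**Part (a).** By Lemma A.3, w.o.p. $\ell$ takes one of three deterministic values, each with $\ell\asymp\lambda$ and $\delta\sim2(1+\eta)a_n$. Since $L_\infty\le1$ and $1/Q=o(a_n)$, it suffices to show, for each such deterministic $\ell$, that
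$$\mathbb P(L_\infty>3\delta)=o(a_n),\qquad\mathbb P(L_\infty>\delta/2+2/Q)=o(1). \tag{7}$$
Apply Definition 3.2 to the family of windows. At most $\ell$ windows are critical, and they depend only on $H$.

*Step 1: signal and noise.* Fix the target fold $T$. Condition on all sociabilities and on the edges inside each of $T$, $R$ and $B$. These determine $\widetilde G$ and all outputs of Algorithm 1.

By Lemma A.2, w.o.p. each $S_j$ differs from $\{v\in B:\Psi_v\in I_j\}$ by $o(n\delta)$ nodes, so $|S_j|\sim n\delta$. Since $0\le\Delta_{I_i}\le2\delta^2$, Hoeffding's inequality for the sum over $\{v\in B:\Psi_v\in I_j\}$ then gives, w.o.p. for all $i,j$,
$$\sum_{v\in S_j}\Delta_{I_i}(\Psi_v)\ge n\int_{I_j}\Delta_{I_i}-o(n\delta^3).$$
With $M$ as in Lemma A.1, the function $\mu_j(x)=\sum_{v\in S_j}M(H(x,\Psi_v))$ is nondecreasing, and
$$\max_j\big(\mu_j(x_{i+\ell})-\mu_j(x_i)\big)\ge(\kappa(I_i)-o(1))\frac{\sqrt{2\pi}}s\,n\delta^3. \tag{8}$$

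Replacing $\widetilde U$ by $U$ changes $D_j(u)$ by at most $\lambda\beta|S_j|=o(n\delta^3)$. Thus
$$D_j(u)=\mu_j(\Psi_u)+\xi_j(u)+o(n\delta^3),\qquad\xi_j(u):=\sum_{v\in S_j}\theta(U_{uv})-\mu_j(\Psi_u).$$
The $\xi_j(u)$ are centered and independent over $u\in T\cup R$. Because $\theta\circ\Phi$ is 1-Lipschitz, Gaussian concentration yields
$$\mathbb P(\pm\xi_j(u)\ge t)\le\exp\Big(-\frac{s^2t^2}{2\sigma^2|S_j|}\Big). \tag{9}$$

*Step 2: calibration.* By Lemma A.2, each set $R(x_i)\setminus R(x_{i-1})$ has $(1+o(1))|R|/Q$ nodes. All but an $o(1)$ fraction of them have sociability in $(x_{i-1},x_i]$. By (9), each has $|\xi_j(u)|>n\delta^3/\lambda$ with probability at most $2e^{-c\log n/\lambda^2}=o(1)$, so w.o.p. fewer than a quarter do. Hence, up to errors $o(n\delta^3)$,
$$\mu_j(x_{i-1})\le t^-_{ij}\le\mu_j(x_i),\qquad\mu_j(x_{i+\ell})\le t^+_{ij}\le\mu_j(x_{i+\ell+1}). \tag{10}$$
The selected gap $\Gamma_i=t^+_{i,j(i)}-t^-_{i,j(i)}$ therefore also satisfies the lower bound in (8).

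*Step 3: wrong votes.* Condition further on the edges between $R$ and $B$. This fixes $j(i)$ and the thresholds, and leaves (9) valid for $u\in T$.

Call $V_i(u)$ *wrong* if it equals $1$ while $\Psi_u\le x_{i-1}$, or equals $-1$ while $\Psi_u>x_{i+\ell+1}$. By (10) and monotonicity, a wrong vote requires a one-sided deviation of $\xi_{j(i)}(u)$ of at least $\Gamma_i/2-o(n\delta^3)$. Writing $\kappa=\kappa(I_i)$, its probability is at most
$$\exp\Big(-(1-o(1))\frac{\kappa^2\pi n\delta^5}{4\sigma^2}\Big)=n^{-\frac{16}5\kappa^2(1+\eta)^5+o(1)}.$$
For large $n$, this is at most $n^{-4(1+\eta)/5}$ for critical windows and $n^{-64/45}$ for the others. Union bounds over all folds give two facts.

1. No noncritical vote is wrong, except with probability at most $n^{-2/9+o(1)}=o(a_n)$, since there are at most $nQ$ votes.
2. With probability $1-o(1)$, no critical vote with $|\Psi_u-x_i|\le4\delta$ is wrong, since there are only $O(\ell n\delta)=n^{4/5+o(1)}$ such pairs $(u,i)$.

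*Step 4: from votes to errors.* Let $\Psi_u\in(x_{q-1},x_q]$, and put $k_-=\max(1,q-\ell-2)$ and $k_+=\min(q,Q-\ell-2)$. Unless it is wrong, a vote equals $1$ for $i\le k_-$ and $-1$ for $i>k_+$.

Under fact 1, at most $\ell$ votes for $u$ are wrong. The partial sum at any $k<k_--2\ell$ is then strictly smaller than at $k_-$, and the partial sum at any $k>k_++2\ell$ is strictly smaller than at $k_+$. So $k(u)\in[k_--2\ell,k_++2\ell]$, and $|\widetilde\Psi_u-\Psi_u|\le3\delta$.

If fact 2 also holds, no vote in this range is wrong. Then $k(u)\in[k_-,k_+]$, and $|\widetilde\Psi_u-\Psi_u|\le\delta/2+2/Q$. This proves (7).

**Part (b).** Take $\delta=2(1-\eta)a_n$, $H=H_*^{[\delta]}$ and $\omega=1/\log n$. Let $E$ be the set of nodes with sociability in one of the two end pieces of $I^*$ of length $\omega\delta$. Let $E'$ be the set of other nodes with sociability in $I^*$. W.o.p., $|E|\sim2n\omega\delta=n^{4/5+o(1)}$ and $|E'|\sim n\delta$.

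Reveal all sociabilities outside $E$. For $u\in E$, reveal the position of $\Psi_u$ within its end piece, but not which piece it is in. What remains is an independent fair bit for each $u\in E$, choosing between two values $(1-\omega)\delta$ apart. An estimator with $L_\infty<(1-\omega)\delta/2$ determines every bit. The probability of doing so is maximized by maximum likelihood. It therefore suffices to show that, with probability tending to one, flipping some single bit strictly increases the likelihood.

Condition on $\Psi$, and let $e_{uv}$ be the change in $h(\Psi_u,\Psi_v)$ when the bit of $u$ is flipped. By Example 2.2, (3) and $(\Phi^{-1})'(\frac12)=\sqrt{2\pi}$,
$$|e_{uv}|=\begin{cases}(1+o(1))\sqrt{2\pi}\,\delta^2/2,&v\in E',\\ O(\delta^2),&v\in E,\\0,&\text{otherwise.}\end{cases}$$
Thus $\sum_ve_{uv}^2\sim\tau^2$, where $\tau^2=\pi n\delta^5/2=\frac{32}5(1-\eta)^5\sigma^2\log n$. The flip increases the likelihood exactly when
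$$\sum_ve_{uv}\epsilon_{uv}>\frac1{2\sigma}\sum_ve_{uv}^2=(1+o(1))(1-\eta)^{5/2}\,\tau\sqrt{\tfrac85\log n}. \tag{11}$$

The partial sums over $v\in E'$ are independent across $u\in E$, and are centered normal with variance $(1+o(1))\tau^2$. Their maximum is
$$(1+o_P(1))\,\tau\sqrt{2\log|E|}=(1+o_P(1))\,\tau\sqrt{\tfrac85\log n}.$$
The maximizing node is independent of the noise on edges inside $E$. Its remaining sum is therefore centered normal with variance $O(|E|\delta^4)=o(\tau^2)$. This node satisfies (11) with probability tending to one. ∎

### A.2 Proof of Theorem 5.2

Use the notation $D(u;x)$, $\mu$ and $\xi_u$ of Lemma A.4. Put $\zeta=\sqrt{\frac53\log n}$, so that $\sqrt{2\pi}\,nb_n^3=2\sigma\sqrt n\,\zeta$.

The $\xi_u$ are independent of $\Psi$, and are standard normal with common correlation $\varrho=1/(n-1)$. They thus have the joint law of $\sqrt{1-\varrho}\,\chi_u+\sqrt\varrho\,\chi_0$, with i.i.d. standard normal $\chi$'s. Hoeffding's inequality on a grid of intervals gives the following, with probability tending to one.

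(∗) Every interval of length $O(b_n)$ contains the sociabilities of only $o(nb_n)$ nodes with $|\xi_u|\ge\eta\zeta$.

**Upper bound.** Put $\delta=(1+\eta)b_n$ and $\gamma=\delta/\lceil1/\eta\rceil$. The windows are now the intervals $I=[x,x+\delta]\subset[\gamma,1-\gamma]$ with $x$ a multiple of $\gamma$. Apply Definition 3.2 to this family, and let $\Gamma_I=\mu(x+\delta)-\mu(x)$. By (2) and Hoeffding's inequality, w.o.p.
$$\Gamma_I\ge\sqrt{2\pi}\sum_v\Delta_I(\Psi_v)\ge(2\kappa(I)-o(1))(1+\eta)^3\sigma\sqrt n\,\zeta.$$

We need a second bound near the endpoints of $(0,1)$. On $I\times I$, (4) gives $x^2\le H\le1-(1-x-\delta)^2$, so $\min(H,1-H)\le C\bar x$ there. By (2), Proposition 3.1(a) and Hoeffding's inequality, w.o.p. $\Gamma_I\ge c\,\bar x^{-3/4}\sqrt{n\log n}$. Since $\overline{x+\delta}\asymp\bar x$, the remainders of Lemma A.4(b) at both ends of $I$ are $o_P(1)\Gamma_I$, uniformly. So, with probability tending to one, for all windows and all $u,u'$,
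$$\frac{s\,\big(D(u';x+\delta)-D(u;x)\big)}{\sigma\sqrt{n-1}}\ge2\kappa(I)(1+2\eta)\zeta+\xi_{u'}-\xi_u. \tag{12}$$

With probability tending to one, all $|\xi_u|\le\frac43\zeta$, because $\frac{16}9\cdot\frac53>2$. Critical windows overlap, so only $n^{5/6+o(1)}$ nodes lie within $\delta$ of one. With probability tending to one, all of these have $|\xi_u|\le(1+\eta)\zeta$.

Fix $u$, and let $x$ be the least positive multiple of $\gamma$ with $x\ge\Psi_u$. If $I=[x,x+\delta]$ is not a window, then $\widehat\Psi_u\le1\le\Psi_u+\delta+2\gamma$. Otherwise $\xi_u\le2\kappa(I)(1+\eta)\zeta$. Suppose that $\Psi_{u'}\ge x+\delta$ but $D(u')\le D(u)$. Monotonicity and (12) force $\xi_{u'}\le-\eta\zeta$. They also force $\Psi_{u'}\le x+3\delta+\gamma$, since three consecutive windows contribute at least $3\zeta>\frac83\zeta$. By (∗), there are $o(nb_n)$ such nodes $u'$, so $\widehat\Psi_u\le x+\delta+o(b_n)$.

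The argument for downward errors is symmetric. Hence
$$L_\infty\le\delta+2\gamma+o(b_n)\le(1+\eta)(1+2\eta+o(1))\,b_n,$$
and $\eta$ is arbitrary.

**Lower bound.** Take $\delta=(1-\eta)b_n$, $H=H_*^{[\delta]}$, $\omega=1/\log n$ and $x^\pm=\frac12\pm(\frac12-\omega)\delta$. By Example 2.2 and (3),
$$\mu(x^+)-\mu(x^-)=(1+o(1))\sqrt{2\pi}\,n\delta^3/2=(1+o(1))(1-\eta)^3\sigma\sqrt n\,\zeta.$$
There are $n^{5/6+o(1)}$ nodes with sociability in $[x^-,x^-+\omega\delta]$. One of them, $u$, has $\xi_u\ge(1-o_P(1))\zeta$.

Suppose that $\Psi_{u'}\le x^+$ and $D(u')\ge D(u)$. Then $D(u';x^+)\ge D(u;x^-)$. With probability tending to one, Lemma A.4(b) forces $\xi_{u'}\ge\eta\zeta$ for all such $u'$, and the upper bound just proved forces $\Psi_{u'}\ge\Psi_u-4b_n$. By (∗), there are $o(nb_n)$ such nodes. Thus $\widehat\Psi_u\ge x^+-o(b_n)$, and the error at $u$ is at least $(1-\eta-o(1))b_n$. Again $\eta$ is arbitrary. ∎

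### A.3 Proof of Theorem 5.3

**Part (a).** Let $k_u$ and $\hat k_u$ be the ranks of $\Psi_u$ and $D(u)$, and write $\Psi_{(k)}$ for the order statistics. Let $F_n$ be the empirical CDF of $\Psi$, and put $e=\sup_x|F_n(x)-x|$. By DKW, $\mathbb Ee\le Cn^{-1/2}$.

Given the network and the sociabilities, draw a uniform node $u$ and an independent $V\sim\mathrm U(0,1)$, and write $\mathbb E_*$ for expectation over this draw. Both $X=(k_u-V)/n$ and $X'=(\hat k_u-V)/n$ are uniform, and
$$L_1(\widehat\Psi)\le\mathbb E_*|X-X'|+e+1/n. \tag{13}$$
Since $\Psi_u=F_n^{-1}(X)$,
$$\mathbb E_*|r_1(X)-r_1(\Psi_u)|=\int|F_n(z)-z|\,dr_1(z)\le e.$$
The same holds for $X'$ and $\Psi_{(\hat k_u)}$.

Put $d(x)=\int_0^1h(x,y)\,dy$, which is finite by monotonicity and integrability of $h$. By (2), its increments dominate those of $r_1$. Let $\hat d_u$ be $sD(u)$ divided by the number of edges at $u$. Sorting two vectors does not increase their $\ell^1$ distance, so
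$$\sum_u|d(\Psi_{(\hat k_u)})-\hat d_u|\le\sum_u|d(\Psi_u)-\hat d_u|.$$
Therefore
$$\mathbb E_*|r_1(X)-r_1(X')|\le2e+\frac2n\sum_u|d(\Psi_u)-\hat d_u|. \tag{14}$$

Given $\Psi_u$, the variables $sZ_{uv}$ are i.i.d. over $v$ with mean $d(\Psi_u)$, and their conditional variance has expectation at most $s^2$. With Lemma A.4(a), this shows that the right side of (14) has expectation $O(n^{-1/2})$.

Construct $(Y,Y')$ in the same way from the second community, or take $(Y,Y')=(X,X')$ within a community. Multiply the two bounds (13), in which every term is at most one. Proposition 3.3 and (14) now give the result.

**Part (b).** The function $2^{\lceil kx\rceil}+2^{\lceil ly\rceil}+(x+y)/2$ is increasing and has an atomless distribution on the square. Composing it with its own CDF gives $K\in\mathcal H$, symmetric if $k=l$. Its integer part is constant on each cell of the $k\times l$ grid and is shared by at most two cells. So $K$ varies by at most $2/(kl)$ on a cell.

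Take $H=K^{[1/2]}$, whose core has values in $[\frac38,\frac58]$. If $x,x'$ lie in the same one of the $k$ equal subintervals of $(\frac14,\frac34)$, then $|h(x,y)-h(x',y)|\le C/(kl)$ for every $y$.

Fix $u$. With probability $1/2$, $\Psi_u\in(\frac14,\frac34)$. In that case, reveal all other sociabilities and the pair $\{x,x+1/(4k)\}$, inside one subinterval, that contains $\Psi_u$. The two possibilities are equally likely. Under them, $(sZ_{uv})_v$ is normal with covariance $\sigma^2I$ and with means at distance at most $C\sqrt n/(kl)\le C$. Any test errs with probability at least $\Phi(-C/(2\sigma))$. Hence $|\check\Psi_u-\Psi_u|\ge1/(8k)$ with probability at least $c$. The second community is treated in the same way. ∎

### A.4 Auxiliary results

**Lemma A.1.** *Let $M_0(t)$ and $M(t)$ be the conditional means of $U_{uv}$ and $\theta(U_{uv})$ given $H(\Psi_u,\Psi_v)=t$. Put $s_0=\sqrt{1+2\sigma^2}$. Then $M_0(t)=\Phi(\Phi^{-1}(t)/s_0)$, $\inf M_0'\ge1/s_0$, and $\inf M'\ge(1-o(1))\sqrt{2\pi}/s$.*

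*Proof.* Put $z=\Phi^{-1}(t)$ and $Z=(z+\sigma\epsilon)/s$. With $\epsilon'$ an independent standard normal variable, $M_0(t)=\mathbb P(s\epsilon'-\sigma\epsilon\le z)=\Phi(z/s_0)$. Differentiating,
$$M'(t)=\frac{\mathbb E\min\{1,\lambda\phi(Z)\}}{s\phi(z)}\ge\frac{\mathbb E\phi(Z)}{s\phi(z)}=M_0'(t)=\frac{\phi(z/s_0)}{s_0\phi(z)}\ge\frac1{s_0}.$$
Outside a bounded range of $z$ depending only on $\sigma$, $M_0'(t)$ exceeds $\sqrt{2\pi}$. Inside that range, the first numerator tends to one uniformly as $\lambda\to\infty$. ∎

**Lemma A.2.** *W.o.p., for $A\in\{R,B\}$ and every grid point $x$, the set $A(x)$ differs from $\{u\in A:\Psi_u\le x\}$ by at most $C|A|/(\lambda Q)$ nodes.*

*Proof.* Fix $x$. Each list has length $m\ge cn/\lambda^2$. Let $\rho_u$ be the place $u$ would have if its list were sorted by sociability, so that $|\rho_u-\Psi_u|\le\beta$. We show that the following holds before round $t$, with $w=w_t$.

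($P_t$) In every list, nodes with place at most $x-2w$ have $\rho_u\le x-w$, and nodes with place above $x+2w$ have $\rho_u>x+w$.

This is vacuous for $t=0$. It implies that every node with $\rho_u\in(x-w,x+w]$ is active.

*One round.* Condition on $\Psi$, $\widetilde G$ and the earlier rounds, and assume ($P_t$). The edges of round $t$ have not yet been used. Let $r=w_{t+1}$ if the round is not the last, and $r=1/(\lambda Q)$ if it is. In both cases $r\le w/2$ and $w\beta=o(r^3)$.

The sorting statistic of an active node is $\mu(\Psi_u)+\xi_u+O(mw\beta)$. Here $\mu(z)=\sum_vM_0(H(z,\Psi_v))$ runs over the $O(mw)$ active opponents, and the $\xi_u$ are centered and independent within the list.

Let $[z,z+r]\subset[x-w,x+w]\cap[0,1]$, and suppose that $\rho_u\le z$ and $\rho_{u'}\ge z+r$. At least $mr/3$ opponents have $\rho_v$ in the middle half of this interval, and all of them are active. By (5) and Lemma A.1, each contributes at least $cr^2$ to $\mu(\Psi_{u'})-\mu(\Psi_u)$. The other opponents contribute nonnegatively. So this difference is at least $3c_0mr^3$ for some constant $c_0>0$.

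Call an active node *noisy* if $|\xi_u|>c_0mr^3$. By Hoeffding's inequality,
$$\mathbb P(u\text{ is noisy})\le2\exp(-cmr^6/w). \tag{15}$$
If neither $u$ nor $u'$ is noisy, then $u$ precedes $u'$ after the round. When both are active, this follows from the bounds above. Otherwise it follows from ($P_t$), since $u$ cannot be in the inactive tail of the list and $u'$ cannot be in its inactive head.

*Rounds before the last.* Here $mr^6/w\ge mw_*^5\ge c\log^2n/\lambda^2$, so w.o.p. no node is noisy. A node with $\rho>x-r$ then follows all nodes with $\rho\le x-2r$, so its place exceeds $x-2r$. Similarly, a node with $\rho\le x+r$ has place at most $x+2r$. This is ($P_{t+1}$).

*The last round.* Now $w\asymp w_*$ and $mr^6/w\ge c(\log n)^{4/5}\lambda^{-14}$, while $r/w\asymp(\log n)^{-1/5}\lambda^{-2}$. The bound (15) is therefore $o(r/w)$. By Bernstein's inequality, w.o.p. each list has at most $mr$ noisy nodes.

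In a list, the returned set and $\{\rho\le x\}$ have equal size. Suppose each has more than $2mr+1$ nodes outside the other. Then some node with $\rho>x+r$ precedes some node with $\rho\le x-r$, and neither is noisy, a contradiction. Finally, $\{\rho\le x\}$ and $\{\Psi\le x\}$ differ by at most $m\beta+1\le mr$ nodes. Summing over lists proves the lemma. ∎

**Lemma A.3.** *W.o.p., $|\tilde\sigma-\sigma|\le C\beta$.*

*Proof.* Put $P=M_0\circ H$ and $p(x)=\int_0^1P(x,y)\,dy$. By Hoeffding's inequality, w.o.p. for all $u\ne u'$, the averages over $v$ of $\widetilde U_{uv}$ and of $\widetilde U_{uv}\widetilde U_{u'v}$ are within $C\beta$ of $p(\Psi_u)$ and $\int P(\Psi_u,y)P(\Psi_{u'},y)\,dy$, respectively.

By monotonicity, the last integral differs from $\int P(\Psi_u,y)^2dy$ by at most $|p(\Psi_u)-p(\Psi_{u'})|$. The sorted row averages lie in $[0,1]$, so
$$\sum_k|p(\Psi_{u_k})-p(\Psi_{u_{k+1}})|\le1+Cn\beta.$$
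One more application of Hoeffding's inequality shows that the right side of (6) is w.o.p. within $C\beta$ of $\iint P^2=\mathbb E\,\Phi(X/s_0)^2$, where $X\sim\mathcal N(0,1)$.

This expectation is the probability that two standard normal variables with correlation $1/(2+2\sigma^2)$ are both negative. It therefore equals the left side of (6) at $\sigma$. That expression is strictly decreasing in $\sigma>0$, with nonzero derivative. ∎

For the last lemma, extend the empirical normal scores to the nondecreasing function
$$\hat\theta(z)=\Phi^{-1}\Big(\frac{\max\{1,\#\{\text{edges }e:Z_e\le z\}\}}{N+1}\Big).$$
Put $Z_{uv}(x)=(h(x,\Psi_v)+\sigma\epsilon_{uv})/s$ and $D(u;x)=\sum_{v\ne u}\hat\theta(Z_{uv}(x))$. Then $D(u;x)$ is nondecreasing in $x$, and $D(u)=D(u;\Psi_u)$. Also put
$$\mu(x)=\sum_vh(x,\Psi_v),\qquad\xi_u=\frac1{\sqrt{n-1}}\sum_{v\ne u}\epsilon_{uv}.$$

**Lemma A.4.** *(a) Within or between communities, $\mathbb E|\hat\theta(Z_{uv})-Z_{uv}|\le Cn^{-1/2}$.*

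*(b) Within a community, uniformly over $u$ and over $x$ in any deterministic set of at most $n$ points with $\bar x\ge n^{-1/5}$,*
$$sD(u;x)=\mu(x)+\sigma\sqrt{n-1}\,\xi_u+O_P\big(\sqrt n\,\bar x^{-3/4}\big).$$

*Proof.* Let $F$ be the empirical CDF of the $U_{uv}$. As in Hoeffding (1963), it is the average, over all maximum matchings, of empirical CDFs of at least $\lfloor n/2\rfloor$ i.i.d. uniform variables. For each such CDF $F^\circ$, the process $(F^\circ(t)-t)/(1-t)$ is a martingale. Doob's $L^2$ inequality, reflection and averaging give
$$\mathbb E\sup_{\bar t\le a}|F(t)-t|\le C\sqrt{a/n},\qquad0<a\le\tfrac12. \tag{16}$$
Summing over dyadic $a$ shows that $\Lambda=1+\sqrt n\,\sup_t|F(t)-t|/\bar t^{\,1/4}$ has bounded expectation.

(a) The points $k/(N+1)$, $1\le k\le N$, have empirical CDF $F_0(t)=\lfloor(N+1)t\rfloor/N$, and $|F_0(t)-t|\le\min(1/N,\bar t)\le\sqrt{\bar t/N}$. The average of $|\hat\theta(Z_e)-Z_e|$ over edges equals $\int|F(\Phi(z))-F_0(\Phi(z))|\,dz$. By (16), its expectation is at most $Cn^{-1/2}\int\sqrt{\Phi(-|z|)}\,dz$. By symmetry, every edge has the same expected error.

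(b) By monotonicity, $(1-x)\,\mathbb P(Z_{uv}(x)>z)\le\mathbb P(Z_{uv}>z)$, and similarly for the lower tail. So $p_{uv}=\Phi(-|Z_{uv}(x)|)$ satisfies
$$\mathbb P(p_{uv}\le t)\le2t/\bar x. \tag{17}$$
The same argument applies to $h(x,\Psi_v)$. Hence, with probability tending to one, all $|Z_{uv}(x)|$ and $|h(x,\Psi_v)|$ are at most $C\sqrt{\log n}$. The function $|\hat\theta|$ always obeys this bound.

If $p=\Phi(-|z|)\ge n^{-3/5}$, then
$$|\Phi(\hat\theta(z))-\Phi(z)|\le\Lambda n^{-1/2}p^{1/4}\le\Lambda n^{-1/20}p.$$
With probability tending to one, $\Lambda n^{-1/20}\le\frac12$, and (2) then gives $|\hat\theta(z)-z|\le C\Lambda n^{-1/2}p^{-3/4}$. Thus
$$|\hat\theta(Z_{uv}(x))-Z_{uv}(x)|\le C\Lambda\,g(p_{uv}),\qquad g(p)=\begin{cases}n^{-1/2}p^{-3/4},&p\ge n^{-3/5},\\\sqrt{\log n},&p<n^{-3/5}.\end{cases}$$

By (17) and $\bar x\ge n^{-1/5}$,
$$\mathbb Eg(p_{uv})\le Cn^{-1/2}\bar x^{-3/4}+2n^{-3/5}\sqrt{\log n}/\bar x\le Cn^{-1/2}\bar x^{-3/4}.$$
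For fixed $u$ and $x$, the variables $g(p_{uv})$ are i.i.d. over $v$ and lie in $[0,\sqrt{\log n}]$. By Bernstein's inequality, w.o.p. their sum is at most $C\sqrt n\,\bar x^{-3/4}$. Finally,
$$s\sum_{v\ne u}Z_{uv}(x)=\mu(x)-h(x,\Psi_u)+\sigma\sqrt{n-1}\,\xi_u,$$
and the term $h(x,\Psi_u)$ is absorbed in the remainder. ∎
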